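\documentclass[graybox]{svmult}

\usepackage{newtxtext}
\usepackage[varvw]{newtxmath}
\usepackage{mathtools}
\usepackage{booktabs}

\begin{document}

\title*{A Short Proof of the Multi-Cluster PCG Iteration Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{A short proof is given of the multi-cluster iteration bound of Soliman, Cumaru and Heinlein for the preconditioned conjugate gradient (PCG) method, in exact arithmetic and with a symmetric positive definite matrix and preconditioner. Their theorem that the scaled Chebyshev polynomial of a cluster, if nonconstant, has modulus below one on all lower clusters is read off from the zeros of the polynomial. For well-separated clusters, the same factorization gives their closed formula for the iteration count, after a sign correction to the printed formula. For closely spaced clusters, an example shows that the product of Chebyshev polynomials can miss the tolerance. By subtracting a linear term from the factors, the same iteration count is proved for gaps of any size.}

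\section{Introduction}\label{sec:introduction}

We consider the number of steps that the preconditioned conjugate gradient (PCG) method needs for a linear system $A\mathbf{u}=\mathbf{b}$ whose preconditioned spectrum falls into clusters. A typical source of such systems is the finite element approximation of
\begin{equation*}
    -\nabla\cdot(\mathcal{C}\nabla u)=f \ \text{ in }\Omega,
    \qquad u=u_D \ \text{ on }\partial\Omega,
\end{equation*}
where the coefficient $\mathcal{C}$ varies over many orders of magnitude. With a two-level Schwarz preconditioner $M$, the system becomes
\begin{equation}
    M^{-1}A\mathbf{u}=M^{-1}\mathbf{b},
    \label{eq:system}
\end{equation}
and coarse spaces with similar condition numbers can give very different iteration counts \cite{Alves}. In what follows, $A$ and $M$ are arbitrary symmetric positive definite (SPD) matrices and arithmetic is exact.

Soliman, Cumaru and Heinlein \cite{SCH} account for these differences by extending the two-cluster estimate of Axelsson \cite{Axelsson} to any number of clusters. They multiply one scaled Chebyshev polynomial per cluster and choose the degrees from left to right. Their theorem \cite[Thm.~1]{SCH} states that each factor has modulus below one on the lower clusters. It is proved by locating the critical points, counting them with the fundamental theorem of algebra and deducing monotonicity. A closed formula for the degrees, whose sum is the iteration bound, is then stated with a reference to the thesis \cite{Soliman}. We have not seen the thesis, and our comparisons refer to \cite{SCH}. Related results are the multi-cluster complexity bound of Kelner et al.\ \cite[Thm.~6.10]{Kelner} and the potential-theoretic bounds for residual polynomials in \cite{CSZ}.

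In this work, we prove both the theorem and the iteration bound of \cite{SCH} from the zeros of the Chebyshev polynomials, without derivatives or critical points. The theorem reduces to the fact that $0<1-\lambda/\theta<1$ for $0<\lambda<\theta$. This device is not ours: it is the standard way of treating large outlying eigenvalues \cite{Axelsson,AxelssonLindskog,Jennings}; see also \cite{GergelitsStrakos}. For well-separated clusters, the iteration bound then takes a few more lines. Close clusters require a different polynomial, which we obtain by subtracting a linear term from the factors. We do not know an earlier source for this modification.

\section{Proof of the multi-cluster PCG iteration bound}\label{sec:bound}

Denote the solution of Eq.~\ref{eq:system} by $\mathbf{u}^*$, the PCG iterates by $\mathbf{u}_m$, with $\mathbf{u}_0\neq\mathbf{u}^*$, and the spectrum of $M^{-1}A$ by $\sigma$. The only property of PCG that we need is that
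\begin{equation}
    \epsilon_m\coloneqq\frac{\|\mathbf{u}^*-\mathbf{u}_m\|_A}{\|\mathbf{u}^*-\mathbf{u}_0\|_A}
    \le\max_{\lambda\in\sigma}|r(\lambda)|
    \label{eq:minmax}
\end{equation}
for every real polynomial $r$ of degree at most $m$ with $r(0)=1$; see \cite[Sects.~6.11 and 9.2]{Saad}. The norm is the energy norm of the symmetrized matrix $M^{-1/2}AM^{-1/2}$ in the variables $M^{1/2}\mathbf{u}$. Let
\begin{equation}
    \sigma\subset\bigcup_{i=1}^s I_i,\qquad I_i=[a_i,b_i],\qquad
    0<a_1<b_1<a_2<\dots<a_s<b_s.
    \label{eq:clusters}
\end{equation}
The clusters of \cite{SCH} correspond to $a_i=\lambda_{k_{i-1}+1}$ and $b_i=\lambda_{k_i}$, where the $k_i$ are the partition indices of the ordered eigenvalues. One-point clusters are treated at the end of this section.

The Chebyshev polynomial $C_q$ of the first kind has degree $q$ and satisfies
\begin{equation}
    2C_q\left(\tfrac12(w+w^{-1})\right)=w^q+w^{-q},\qquad w\in\mathbb{C}\setminus\{0\};
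    \label{eq:chebyshev}
\end{equation}
see \cite[Ch.~1]{MasonHandscomb}. In particular, $C_q(\cos\varphi)=\cos q\varphi$, so $C_q$ has $q$ zeros in $(-1,1)$ and $|C_q|\le C_q(1)=1$ on $[-1,1]$. Taking $w$ real shows that $|C_q|\ge1$ on the rest of the real line. Given degrees $p_1,\dots,p_s$, we set, as in \cite{SCH},
\begin{equation*}
    T_i(\lambda)\coloneqq\frac{2\lambda-a_i-b_i}{b_i-a_i},\qquad
    \hat C^{(i)}_{p_i}(\lambda)\coloneqq\frac{C_{p_i}(T_i(\lambda))}{C_{p_i}(T_i(0))},\qquad
    r_s\coloneqq\prod_{i=1}^s\hat C^{(i)}_{p_i}.
\end{equation*}
The following is \cite[Thm.~1]{SCH} with an explicit margin. The assumption $p_i\ge1$ is implicit there, since $\hat C^{(i)}_0\equiv1$.

\begin{theorem}\label{thm:damping}
    If $p_i\ge1$, then $0<\hat C^{(i)}_{p_i}(\lambda)<1-\lambda/b_i$ for $0<\lambda\le a_i$. In particular,
    \begin{equation*}
        \max_{\lambda\in I_j}\left|\hat C^{(i)}_{p_i}(\lambda)\right|<1
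        \qquad\text{for } 1\le j<i.
    \end{equation*}
\end{theorem}
\begin{proof}
    The polynomial equals $1$ at the origin and has all its zeros $\theta_1,\dots,\theta_{p_i}$ in $(a_i,b_i)$. Hence
    \begin{equation}
        \hat C^{(i)}_{p_i}(\lambda)=\prod_{l=1}^{p_i}\left(1-\frac{\lambda}{\theta_l}\right),
        \label{eq:factorization}
    \end{equation}
    and for $0<\lambda\le a_i$ each factor lies in $(0,1-\lambda/b_i)\subset(0,1)$.
\end{proof}

To the right of a cluster, each of its factors in Eq.~\ref{eq:factorization} grows in modulus. Thus, for $j\le i$, the maximum of $|\hat C^{(j)}_{p_j}|$ on $I_i$ is attained at $b_i$. Using Thm.~\ref{thm:damping} for $j>i$, we get
\begin{equation}
    \max_{\lambda\in I_i}|r_s(\lambda)|\le\prod_{j=1}^i\left|\hat C^{(j)}_{p_j}(b_i)\right|,
    \label{eq:edge}
\end{equation}
which is the reduction to cluster edges in \cite[Eq.~11]{SCH}.

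Next, we turn to the closed formula for the degrees. For $x\ge b_i$, let
\begin{equation*}
    \gamma_i\coloneqq\frac{\sqrt{b_i}-\sqrt{a_i}}{\sqrt{b_i}+\sqrt{a_i}},\qquad
    w_i(x)\coloneqq T_i(x)+\sqrt{T_i(x)^2-1}.
\end{equation*}
The function $w_i$ increases from $w_i(b_i)=1$. Since $T_i=\frac12(w_i+w_i^{-1})$ and $T_i(0)=-\frac12(\gamma_i+\gamma_i^{-1})$, Eq.~\ref{eq:chebyshev} shows that $D_i\coloneqq2C_{p_i}\circ T_i$ satisfies
\begin{equation}
    D_i(x)=w_i(x)^{p_i}+w_i(x)^{-p_i}\quad(x\ge b_i),\qquad
    |D_i(0)|=\gamma_i^{-p_i}+\gamma_i^{p_i}.
    \label{eq:values}
\end{equation}
For a tolerance $0<\epsilon<1$, the degrees and the iteration bound are
\begin{equation}
    p_i=\left\lceil\log_{\gamma_i}\frac{\epsilon}{2}
    +\sum_{j=1}^{i-1}p_j\log_{\gamma_i}\frac{1}{\gamma_jw_j(b_i)}\right\rceil,
    \qquad m_s\coloneqq\sum_{i=1}^sp_i.
    \label{eq:degrees}
\end{equation}
These are \cite[Eqs.~12 and 13]{SCH} with the signs corrected.\footnote{As printed, the quotient under the logarithm in \cite[Eq.~12]{SCH} equals $-\gamma_jw_j(b_i)$ and is negative. Replacing $T_j$ by $-T_j$, which leaves $\hat C^{(j)}_{p_j}$ unchanged, and taking the modulus gives Eq.~\ref{eq:degrees}. Taking the modulus alone would give $p_2\to-\infty$ as $I_2$ is dilated to infinity.} Equivalently, $p_i$ is the least integer with $E_i(b_i)\le\epsilon$, where
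\begin{equation*}
    E_i(x)\coloneqq2\prod_{j=1}^i\bigl(\gamma_jw_j(x)\bigr)^{p_j}.
\end{equation*}

\begin{theorem}\label{thm:bound}
    Let $A$ and $M$ be SPD, let $\sigma$ satisfy Eq.~\ref{eq:clusters} and let $0<\epsilon<1$. Then the degrees in Eq.~\ref{eq:degrees} are nonnegative and, in exact arithmetic, $\epsilon_m<\epsilon$ for all $m\ge m_s$.
\end{theorem}

For well-separated clusters and positive degrees, this is immediate. By Eq.~\ref{eq:values},
\begin{equation}
    \left|\hat C^{(j)}_{p_j}(b_i)\right|
    =\bigl(\gamma_jw_j(b_i)\bigr)^{p_j}\,
    \frac{1+w_j(b_i)^{-2p_j}}{1+\gamma_j^{2p_j}},\qquad j\le i.
    \label{eq:ratio}
\end{equation}
The fraction is less than $2$ for $j=i$. For $j<i$, it is at most $1$ if $b_i\ge a_j+b_j$, because $w_j(a_j+b_j)=1/\gamma_j$. So if $b_{j+1}\ge a_j+b_j$ for all $j<s$, then Eq.~\ref{eq:edge} gives $|r_s|<E_i(b_i)\le\epsilon$ on each $I_i$, and Eq.~\ref{eq:minmax} applies.

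For closer clusters, the fraction can exceed $1$ when $j<i$, and $r_s$ can miss the tolerance; see Sect.~\ref{sec:example}. The excess comes from the term $w_j^{-p_j}\le1$ in Eq.~\ref{eq:values}. We cancel it at all later right edges by subtracting $\lambda/b_{j+1}$. The margin in Thm.~\ref{thm:damping} pays for this change on the lower clusters, whatever the size of the gaps.

\begin{lemma}\label{lem:polynomial}
    Let $p_1,\dots,p_s$ be any positive integers. Put $a_{s+1}=b_{s+1}=\infty$ and
    \begin{equation*}
        Q_j(\lambda)\coloneqq D_j(\lambda)-\frac{\lambda}{b_{j+1}},\qquad
        \tilde r(\lambda)\coloneqq\prod_{j=1}^s\frac{Q_j(\lambda)}{D_j(0)}.
    \end{equation*}
    If $b_i\le x<a_{i+1}$, then $|\tilde r|<E_i(x)$ on $[a_i,x]$.
\end{lemma}
\begin{proof}
    Fix $\lambda\in[a_i,x]$ and write $t_j=\lambda/b_j$, so that $t_{s+1}=0$.

    Let $j<i$. On $[b_j,\infty)$, the quotient $D_j(y)/y$ is a positive multiple of $(1-\theta_1/y)\prod_{l\ge2}(y-\theta_l)$, with zeros $\theta_l\in(a_j,b_j)$. It therefore increases from the value $2/b_j>1/b_{j+1}$, so $Q_j$ is positive and increasing there. Since $x\ge b_{j+1}$, Eq.~\ref{eq:values} gives
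    \begin{equation*}
        |Q_j(\lambda)|\le Q_j(x)\le D_j(x)-1\le w_j(x)^{p_j}.
    \end{equation*}
    For $j=i$, we have $|D_i(\lambda)|\le2w_i(x)^{p_i}$, and hence
    \begin{equation*}
        |Q_i(\lambda)|\le2w_i(x)^{p_i}(1+t_{i+1}).
    \end{equation*}
    For $j>i$, we have $\lambda<a_j$ and $|D_j(\lambda)|\ge2$, so Thm.~\ref{thm:damping} gives
    \begin{equation*}
        |Q_j(\lambda)|\le|D_j(\lambda)|(1+t_{j+1})\le|D_j(0)|(1-t_j)(1+t_{j+1}).
    \end{equation*}
    Multiplying these estimates and using $|D_j(0)|>\gamma_j^{-p_j}$ for $j\le i$, we obtain
    \begin{equation*}
        |\tilde r(\lambda)|<E_i(x)\prod_{j=i+1}^s(1-t_j^2)\le E_i(x).
    \end{equation*}
\end{proof}

\begin{proof}[of Thm.~\ref{thm:bound}]
    For any positive degrees, $\tilde r(0)=1$ and $\deg\tilde r\le\sum_ip_i$. Lemma~\ref{lem:polynomial} with $x=b_i$ and Eq.~\ref{eq:minmax} yield
    \begin{equation}
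        \epsilon_m<\max_{1\le i\le s}E_i(b_i)\qquad\text{for } m\ge p_1+\dots+p_s.
        \label{eq:error}
    \end{equation}
    For the degrees in Eq.~\ref{eq:degrees}, the maximum is at most $\epsilon$. This proves the theorem when all these degrees are positive, which is the case implicit in \cite{SCH}.

    It remains to consider $p_i\le0$, which requires $i>1$ because $\epsilon<1$. First, Eq.~\ref{eq:error} also holds if some of $p_2,\dots,p_s$ vanish. Indeed, apply Lemma~\ref{lem:polynomial} to the intervals of positive degree only. If $p_i=0$ and $k<i$ is the last index with $p_k\ge1$, then $x=b_i$ gives $|\tilde r|<E_k(b_i)=E_i(b_i)$ on $[a_k,b_i]\supset I_i$.

    Second, negative degrees do not occur. Suppose that $p_1,\dots,p_{i-1}\ge0$, and again let $k<i$ be the last index with $p_k\ge1$. We have
    \begin{equation*}
        \gamma_kw_k(b_i)\ge\gamma_kT_k(b_i)
        =\frac{2b_i-a_k-b_k}{(\sqrt{a_k}+\sqrt{b_k})^2}
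        >\frac{b_i-a_i}{(\sqrt{a_i}+\sqrt{b_i})^2}=\gamma_i,
    \end{equation*}
    and $E_k(b_k)>\gamma_k\epsilon$ by the minimality of $p_k$. Thus
    \begin{equation*}
        \epsilon\ge E_i(b_i)=\gamma_i^{p_i}E_k(b_i)
        \ge\gamma_i^{p_i}w_k(b_i)E_k(b_k)>\gamma_i^{p_i+1}\epsilon,
    \end{equation*}
    which forces $p_i\ge0$.
\end{proof}

Finally, a partition may contain a one-point cluster $I_i=\{b_i\}$, for which $T_i$ is undefined. Give each such cluster the degree $p_i=1$, widen it to $[b_i-\delta,b_i]$, and let $\delta\to0$ in Eq.~\ref{eq:error} with all degrees fixed. Then $E_i(b_i)\to0$, and $\gamma_iw_i(x)\to x/b_i-1$ for $x>b_i$. If the remaining degrees are computed from Eq.~\ref{eq:degrees} with these limits, each negative value being replaced by $0$ as it arises, it follows that $\epsilon_{m_s}\le\epsilon$.

\section{Numerical example}\label{sec:example}

We show that the plain product $r_s$ cannot replace $\tilde r$ in the proof of Thm.~\ref{thm:bound}. Take
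\begin{equation*}
    I_1=[99,101],\qquad I_2=[105,135],\qquad I_3=[140,180],\qquad\epsilon=0.0498.
\end{equation*}
Then $\gamma_1=100-\sqrt{9999}$ and $\gamma_2=\gamma_3=8-\sqrt{63}$, while
\begin{equation*}
    w_1(135)=35+\sqrt{1224},\quad w_1(180)=80+\sqrt{6399},\quad w_2(180)=4+\sqrt{15}.
\end{equation*}
Table~\ref{tab:example} shows that Eq.~\ref{eq:degrees} selects $p_1=p_2=p_3=1$.

\begin{table}[htbp]
    \centering
    \caption{Values of $E_i(b_i)$ to four decimals, with $p_j=1$ for $j<i$. The selected degree is the least one for which the value does not exceed $\epsilon=0.0498$.}
    \label{tab:example}
    \setlength{\tabcolsep}{10pt}
    \begin{tabular}{lrrr}
        \toprule
                & $i=1$  & $i=2$  & $i=3$  \\
        \midrule
        $p_i=0$ & 2.0000 & 0.6999 & 0.7904 \\
        $p_i=1$ & 0.0100 & 0.0439 & 0.0496 \\
        \bottomrule
    \end{tabular}
\end{table}

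With these degrees, $r_3(\lambda)=(1-\lambda/100)(1-\lambda/120)(1-\lambda/160)$, and
\begin{equation*}
    |r_3(180)|=\frac45\cdot\frac12\cdot\frac18=0.05>\epsilon.
\end{equation*}
The closed formula therefore does not always imply the edge condition \cite[Eq.~11]{SCH}. The modified polynomial has the same degree and, by Lemma~\ref{lem:polynomial}, has modulus below $\epsilon$ on all three clusters. At the point above,
\begin{equation*}
    |\tilde r(180)|=\frac{119}{150}\cdot\frac{7}{16}\cdot\frac18\approx0.0434.
\end{equation*}

\section{Conclusion}\label{sec:conclusion}

We obtained the theorem of \cite{SCH} by writing each scaled Chebyshev polynomial as a product over its zeros. The same factorization gives the iteration bound for well-separated clusters. It also supplies the margin needed for a linear modification of the factors, which proves the sign-corrected bound $m_s$ for gaps of any size. These results assume SPD matrices, exact arithmetic and intervals that contain the whole spectrum. They give no guarantee for intervals estimated from early Ritz values, which need not contain it.

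\end{document}
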